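\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\A{{\mathcal{A}}}
\def\one{{\mathbf{1}}}

\begin{document}

\begin{frontmatter}

\title{Stable Compression Size of Axis-Parallel Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stable compression scheme fits every realizable sample with a classifier supported by a few sample points, in the sense that deleting other points never changes the classifier. For the half-spaces of $\R^d$, as many points as the VC dimension suffice. Axis-parallel cuts have VC dimension of order $\log_2 d$.

We show that the smallest size of a deterministic stable scheme for axis-parallel cuts, with arbitrary classifiers allowed as output, lies between $\sqrt{d/2}-1/4$ and $C\sqrt{d\log_2 d}$. The exponent of $d$ is thus exactly $1/2$. For intersections of $r\le d$ cuts, at least $d^{r/(r+1)}/\sqrt3$ points are needed.
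\end{abstract}

\end{frontmatter}

\section{Introduction}

Sample compression was proposed by Littlestone and Warmuth \cite{LW86} (see also \cite{FW95}) as a way of proving risk bounds: a classifier that can be rebuilt from a few sample points cannot overfit. The bounds are especially good when the scheme is \emph{stable}, that is, when discarding points that were not selected leaves the classifier unchanged. Let $\hat f$ be obtained by a stable scheme of size $k$ from $n>2k$ independent copies of a pair $(X,Y)$, where $Y$ is the indicator that $X$ lies in some set of the class considered. Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20} proved that, with probability at least $1-\delta$,
\begin{equation}\label{risk}
\mathrm{P}\big(\hat f(X)\ne Y\big)\le \frac{2}{n-2k}\Big(k\ln 4+\ln\frac1\delta\Big).
\end{equation}
Hanneke and Kontorovich \cite{HK21} obtained bounds of order $\sqrt{k/n}$ for noisy labels. So $k$ takes the place of the VC dimension, with no extra logarithm. For half-spaces of $\R^d$, support vectors give $k=d+1$, and \eqref{risk} is optimal up to a constant.

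Classification trees \cite{BFOS84} use only the half-spaces bounded by a hyperplane orthogonal to an axis. Gey \cite{Gey18} computed the VC dimension of these axis-parallel cuts and found it to be of order $\log_2 d$ instead of $d$. We ask how much of this saving carries over to support points. Without stability all of it does, since one sample point and the index of a coordinate describe a cut \cite{SMC12}. The stable schemes known to us, however, have size linear in $d$: support vectors, or the closure algorithm \cite{HSW90}, which keeps one extreme point per coordinate.

For general classes of VC dimension $V$, it is now known that stable schemes of size $O(V)$ need not exist. Classes requiring $\Omega(V^2)$ points are constructed in \cite{BCIM26,Ref26}. An exponential separation between stable and unrestricted compression is announced in \cite{Exp}, which we know only from its citation in \cite{Prop27}. We therefore make no claim to the mere existence of an exponential gap.

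Our purpose is to find the growth rate for axis-parallel cuts. We construct a stable scheme of size $O(\sqrt{d\log_2 d})$, to our knowledge the first of sublinear size, and we prove that every stable scheme has size at least $\sqrt{d/2}-1/4$. A factor of order $\sqrt{\log_2 d}$ remains between the two bounds. All schemes in this paper are deterministic.

\section{Reminder about Stable Compression}

A \emph{sample} is a finite subset $S$ of $\R^d\times\{0,1\}$. It is \emph{realizable} by a class $\A$ of subsets of $\R^d$ if some $A\in\A$ contains all its points of label $1$ and none of its points of label $0$.

\begin{definition}[{\bf Stable Compression Size}]\label{def}
A \emph{stable scheme of size $k$} for $\A$ assigns to every realizable sample $S$ a subset $\kappa(S)\subset S$ with at most $k$ elements and a classifier $h_S:\R^d\to\{0,1\}$, in such a way that
\begin{enumerate}[(i)]
\item $h_S(x)=y$ for all $(x,y)\in S$;
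\item $h_R=h_S$ whenever $\kappa(S)\subset R\subset S$.
\end{enumerate}
The \emph{stable compression size} $SC(\A)$ is the least $k$ for which such a scheme exists.
\end{definition}

Taking $R=\kappa(S)$ shows that $h_S$ is rebuilt from $\kappa(S)$ alone. Condition (ii) is the one used in \cite{HK21}. A scheme that works on sequences, or that uses side information, yields a scheme in the above sense as soon as its output satisfies (i) and (ii): present each sample to it in lexicographic order. Our lower bounds thus cover such schemes. The scheme we construct has the stronger property that $\kappa(R)=\kappa(S)$ in (ii).

Write $x^j$ for the $j$th coordinate of $x$. Let
\[
\A_d=\big\{\{x\in\R^d\ ;\ x^j\le a\}\ ;\ 1\le j\le d,\ a\in\R\big\}
\]
be the class of axis-parallel cuts, and let $\A_{d,r}$ be the class of intersections of $r$ members of $\A_d$.

For example, $SC(\A_{d,r})\le d$. For each $j$, keep the point of label $1$ with the largest $j$th coordinate $b_j$, breaking ties lexicographically. Output the indicator of $\bigcap_j\{x^j\le b_j\}$, or $0$ if no point has label $1$. This is the closure algorithm. For $r=1$ one would like to keep the extreme point of the correct coordinate only. But once the other points are deleted, nothing shows any longer which coordinate was correct.

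\section{Stable Compression Size of axis-parallel cuts}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $d\ge2$,
\[
\sqrt{d/2}-\tfrac14\ \le\ SC(\A_d)\ \le\ C\sqrt{d\log_2 d}.
\]
Moreover, for all $1\le r\le d$,
\[
\tfrac{1}{\sqrt3}\,d^{\,r/(r+1)}\ \le\ SC(\A_{d,r})\ \le\ d .
\]
\end{theorem}

\noindent{\bf Remark 1}: By \cite{Gey18}, the VC dimension $V$ of $\A_d$ is the largest $n$ with $\binom{n}{\lfloor n/2\rfloor}\le d$, so $d$ is of order $2^V/\sqrt V$. Up to constant factors, $SC(\A_d)$ therefore lies between $2^{V/2}V^{-1/4}$ and $2^{V/2}V^{1/4}$.

\medskip
\noindent{\bf Remark 2}: The upper bound does not extend to intersections of two cuts, which need $d^{2/3}/\sqrt3$ points. For $\log_2d\le r\le d$, the closure algorithm is optimal within a factor $4$. On the other hand, both bounds for $\A_d$ hold, with another $C$, for decision stumps (cuts and their complements): for the upper bound, map $x$ to $(x,-x)\in\R^{2d}$.

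\medskip
\noindent{\bf Remark 3}: A sublinear size is impossible if $h_S$ must itself be a cut. This follows from a hollow star configuration in the sense of \cite{BHMZ20}. Let $e_1,\dots,e_d$ be the canonical basis, and let $S_i$ consist of $(1,\dots,1)$ with label $0$ and the points $2e_j$, $j\ne i$, with label $1$. Only cuts along coordinate $i$ fit $S_i$, so the $h_{S_i}$ are distinct. By (ii) applied to $S_i\cap S_j$, for $i\ne j$ either $\kappa(S_i)$ contains $2e_j$ or $\kappa(S_j)$ contains $2e_i$. Hence $k\ge(d-1)/2$.

\subsection{Proof of the upper bound}

Put $m=\lceil\log_2d\rceil+6$ and $s=\lceil\sqrt{d/m}\,\rceil$. The scheme first spends $O(d/s)$ points on discarding coordinates, until no two oppositely labelled pairs of points rule out $s$ of the remaining ones. It then builds a weighted vote of cuts round by round, as boosting does \cite{Fre95}. Each round costs $2m$ points and lowers by $1/16$ a bound on a potential, whatever the sample size. The bound starts at $2s$, and when it reaches $0$ the vote separates the sample.

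\medskip
\noindent{\it Notation.} A \emph{pair} is a couple $z=(p,q)$ of sample points, $p$ of label $1$ and $q$ of label $0$. The thresholds that classify it correctly along coordinate $j$ form the interval $I_j(z)=[p^j,q^j)$, which is empty if $p^j\ge q^j$. For a probability measure $\mu$ on pairs and a function $F:\R^d\to\R$, let
\[
\ell_j(\mu)=1-\max_{a\in\R}\mu\{z\ ;\ a\in I_j(z)\},\qquad
\Delta_\mu F=\E_{(p,q)\sim\mu}\big[F(q)-F(p)\big].
\]
If $f$ is a nondecreasing function of $x^j$ with values in $[0,\gamma]$, then $f(q)<f(p)$ can only occur when $I_j(p,q)$ is empty. Hence
\begin{equation}\label{mono}
-\Delta_\mu f\le\gamma\,\ell_j(\mu).
\end{equation}

A \emph{list} is a sequence $P=(z_1,\dots,z_m)$ of pairs, repetitions being allowed, and $z_1$ is its \emph{head}. We also write $P$ for the probability measure $\sum_a w_a\delta_{z_a}$, where $w_a=2^{-a}$ for $a<m$ and $w_m=2^{1-m}$. For a list $Q=(y_1,\dots,y_m)$ and a pair $z$, let
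\[
Q_z=\tfrac12\delta_z+\tfrac12Q .
\]
The weights are chosen so that $Q_z$ is almost a list: moving a mass $2^{-m}$ from $y_m$ to $y_{m-1}$ turns it into $(z,y_1,\dots,y_{m-1})$.

\begin{lemma}\label{onecoord}
Let $P$ be a list with head $(p_1,q_1)$, let $j$ be a coordinate, and put $\psi_{P,j}(x)=\frac12\one\{x^j>p_1^j\}$. There is a nondecreasing step function $\varphi_{P,j}$ of $x^j$, with values in $[0,1]$ and determined by $P$ and $j$, such that for every list $Q$ the quantity $L=2\,\E_{z\sim P}\,\ell_j(Q_z)$ satisfies:
\begin{enumerate}[(a)]
\item $L\ge\ell_j(Q)$;
\item $L\ge\ell_j(P)-\Delta_Q\varphi_{P,j}$;
\item $L\ge\frac14-\Delta_Q\psi_{P,j}$, provided that the head $(p,q)$ of $Q$ has $p^j\le p_1^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only coordinate $j$ matters, so we drop it from the notation and regard points as real numbers. We have
\[
2\ell(Q_z)=2-\max_a\Big(\one\{a\in I(z)\}+Q\{y\ ;\ a\in I(y)\}\Big),
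\]
which gives (a). If $I(z)\ne\emptyset$, the maximum is at most $1+Q\{y\ ;\ I(y)\cap I(z)\ne\emptyset\}$. If $I(z)=\emptyset$, it is at most $Q\{y\ ;\ I(y)\neq\emptyset\}$. Consequently $L\ge\E_{y\sim Q}\,\lambda(y)$, where
\[
\lambda(y)=P\{z\ ;\ I(z)\cap I(y)=\emptyset\}+P\{z\ ;\ I(z)=I(y)=\emptyset\}.
\]

\noindent(c) Let $y=(p,q)$. The head $z_1$ of $P$ has weight at least $1/2$, so $\lambda(y)\ge1/2$ whenever $I(y)\cap I(z_1)=\emptyset$. This is the case if $q\le p_1$. If $q>p_1$, then $\psi(q)=1/2$. Thus $\lambda(y)+\psi(q)\ge1/2$ in all cases, that is,
\[
\lambda(y)+\psi(q)-\psi(p)\ge\tfrac12\one\{p\le p_1\}.
\]
Averaging over $y\sim Q$ gives (c), since the head of $Q$ has weight at least $1/2$.

\smallskip
\noindent(b) Write $z_a=(p_a,q_a)$. The maximum defining $\ell(P)$ is attained at one of $p_1,\dots,p_m$; let $c$ be the smallest such point. Call an index $a$ with $I(z_a)\ne\emptyset$ \emph{right} if $p_a>c$, \emph{left} if $q_a\le c$, and \emph{central} if $c\in I(z_a)$. Define
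\[
\varphi(x)=\sum_{a\text{ right}}w_a\one\{x>p_a\}+\sum_{a\text{ left}}w_a\one\{x\ge q_a\}.
\]
With $e=P\{z\ ;\ I(z)=\emptyset\}$, we have $0\le\varphi\le\ell(P)-e\le1$. It is enough to prove that, for every $y=(p,q)$,
\begin{equation}\label{pointwise}
\lambda(y)\ge\ell(P)-\big(\varphi(q)-\varphi(p)\big).
\end{equation}

Suppose that $I(y)=\emptyset$. Then $\lambda(y)=1+e$, and the right-hand side of \eqref{pointwise} is at most $2\ell(P)-e$. If $I(z_1)\ne\emptyset$ then $\ell(P)\le1/2$, and otherwise $e\ge1/2$. Either way $2\ell(P)-e\le1+e$.

Suppose now that $p<q$. Then $\varphi(q)-\varphi(p)$ is the total weight of the right indices with $p\le p_a<q$ and the left indices with $p<q_a\le q$. Any other index whose interval meets $I(y)$ is central, or right with $p_a<p$, or left with $q_a>q$. The intervals of these other indices have a common point:
\begin{itemize}
\item if $c<p$, no left interval meets $I(y)$, and they all contain $p$;
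\item if $p\le c<q$, they are all central, and contain $c$;
\item if $q\le c$, no right interval meets $I(y)$, and they all contain $q$.
\end{itemize}
Their weight is thus at most $1-\ell(P)$. So the intervals meeting $I(y)$ have total weight $1-\lambda(y)\le1-\ell(P)+\varphi(q)-\varphi(p)$, which is \eqref{pointwise}.
\end{proof}

\noindent{\it The scheme.} The sample $S$ is read only through \emph{queries}. A query specifies a set of tuples of labelled points and a total order on this set, both determined by the previous answers. Its answer is the first tuple whose entries all belong to $S$, or ``none''. The order is lexicographic, except that when we ask for a tuple maximizing some quantity, the lexicographic order only breaks ties.

We let $\kappa(S)$ be the set of all points occurring in the answers. If $\kappa(S)\subset R\subset S$, then by induction every query has the same answer on $R$ as on $S$. Hence $\kappa(R)=\kappa(S)$ and $h_R=h_S$, so stability is automatic.

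\begin{description}
\item[Step 0.] Ask for a point of each label. If no point has label $0$, output the constant $1$ and stop. If no point has label $1$, output the constant $0$ and stop.

\item[Step 1.] Set $J=\{1,\dots,d\}$. Ask for two pairs $z,y$, possibly equal, such that $I_j(z)\cap I_j(y)=\emptyset$ for at least $s$ coordinates $j\in J$, and delete these coordinates from $J$. Repeat until the answer is ``none''.

\item[Step 2.] Set $F=0$, $D=\emptyset$ and $u=2s$. While $u>0$ and $J\ne\emptyset$, perform the following round. Let $j=\min J$ and
\[
\Phi(\mu)=\sum_{l\in J}\ell_l(\mu)-\Delta_\mu F,\qquad \Phi^-(\mu)=\Phi(\mu)-\ell_j(\mu).
\]
Among the lists $P$ with $\Phi^-(P)\ge u-\frac18$, ask for one whose head $(p_1,q_1)$ maximizes $p_1^j$. If there is none, let $K=\emptyset$. Otherwise let $K=\{l\in J\setminus\{j\}\ ;\ \ell_l(P)>0\}$ and add $\psi_{P,j}+\sum_{l\in K}\varphi_{P,l}$ to $F$. In both cases, delete $K\cup\{j\}$ from $J$, add $j$ to $D$, and decrease $u$ by $\frac1{16}$.

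\item[Step 3.] If $J=\emptyset$, ask for each $j\in D$ for a point of label $1$ with largest $j$th coordinate $b_j$, and output the indicator of $\bigcap_{j\in D}\{x^j\le b_j\}$. If $J\neq\emptyset$, ask for a point $p$ of label $1$ maximizing $F$, and output $\one\{F(x)\le F(p)\}$.
\end{description}

\begin{lemma}\label{invariant}
At the beginning of Step 2 and after each round, the current values of $J$, $F$ and $u$ satisfy $\Phi(Q)<u$ for every list $Q$ of pairs of $S$.
\end{lemma}

\begin{proof}
At the beginning, $F=0$. Let $Q=(y_1,\dots,y_m)$, and call an index $a$ \emph{bad} for $l\in J$ if $I_l(y_a)\cap I_l(y_b)=\emptyset$ for some $b\le a$. The intervals of the other indices meet pairwise, so they have a common point. Hence $\ell_l(Q)$ is at most the weight of the bad indices. After Step 1, the index $a$ is bad for fewer than $as$ coordinates of $J$. Therefore
\[
\Phi(Q)\le s\sum_a a\,w_a=s\,(2-2^{1-m})<2s .
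\]

Assume that the statement holds before some round. The symbols $J,F,u,\Phi,\Phi^-$ refer to the start of this round, and $\Phi'$ denotes the potential after it. If no list was found, then $\Phi'=\Phi^-<u-\frac18$ on all lists and we are done. So let $P$ be the list found, and suppose that some list $Q$ has $\Phi'(Q)\ge u-\frac1{16}$. With $J'=J\setminus(K\cup\{j\})$,
\[
\Phi'(Q)=\sum_{l\in J'}\ell_l(Q)-\Delta_QF-\sum_{l\in K}\Delta_Q\varphi_{P,l}-\Delta_Q\psi_{P,j}.
\]
By \eqref{mono},
\[
\Phi'(Q)\le\Phi^-(Q)+\tfrac12\ell_j(Q)=\tfrac12\big(\Phi^-(Q)+\Phi(Q)\big).
\]
Since $\Phi(Q)<u$, it follows that $\Phi^-(Q)>u-\frac18$. So $Q$ was a candidate when $P$ was chosen, and its head $(p,q)$ satisfies $p^j\le p_1^j$.

We apply Lemma \ref{onecoord}, using (a) for the coordinates in $J'$, (b) for those in $K$, and (c) for $j$. We also have $2\,\E_{z\sim P}\Delta_{Q_z}F=\Delta_PF+\Delta_QF$, and $\ell_l(P)=0$ for $l\in J'$. Summing gives
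\begin{equation}\label{gain}
2\,\E_{z\sim P}\,\Phi(Q_z)\ \ge\ \Phi^-(P)+\Phi'(Q)+\tfrac14\ \ge\ 2u+\tfrac1{16}.
\end{equation}

On the other hand, $F$ is a sum of functions with values in $[0,1]$, at most one for each coordinate outside $J$. Moving a mass $2^{-m}$ from one pair to another therefore changes $\Phi$ by at most
\[
2^{-m}\big(|J|+2(d-|J|)\big)\le 2^{1-m}d\le\tfrac1{32}.
\]
One such move turns $Q_z$ into a list. Hence $\Phi(Q_z)<u+\frac1{32}$ for every pair $z$, which contradicts \eqref{gain}.
\end{proof}

\noindent{\it The output fits the sample.} This is clear if the scheme stops at Step 0. Otherwise, let $\{x^i\le a\}$ be a cut realizing $S$. Then $a\in I_i(z)$ for every pair $z$, so $i$ is not deleted in Step 1 and never belongs to $K$. If $J=\emptyset$ in Step 3, then $i\in D$ and $b_i\le a$. The output set then contains all the points of label $1$ and none of label $0$.

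If $J\ne\emptyset$, then $u=0$. For a pair $z=(p,q)$, Lemma \ref{invariant} applied to the list $(z,\dots,z)$ gives
\[
F(p)-F(q)\le\Phi(\delta_z)<0 .
\]
So $F$ is smaller on every point of label $1$ than on every point of label $0$, and the output is again correct.

\medskip
\noindent{\it Size.} Step 0 keeps at most $2$ points, and Step 1 at most $4d/s$. Step 2 has at most $32s$ rounds, each keeping at most $2m$ points. Step 3 keeps at most $32s$ points. Thus
\[
SC(\A_d)\le 2+\frac{4d}{s}+32s\,(2m+1)\le C\sqrt{d\log_2d}.
\]
The bound $SC(\A_{d,r})\le d$ was seen in Section 2.\qed

\subsection{Proof of the lower bounds}

Fix $1\le r\le d$ and a stable scheme of size $k$ for $\A_{d,r}$. Necessarily $k\ge1$. We prove that
\begin{equation}\label{count}
\binom dr\le(2k+1)\binom kr .
\end{equation}
We build one sample for each set of $r$ coordinates. If $k$ is small, stability forces many of these samples to receive the same classifier. A dimension count shows that, on a suitable cube, this classifier depends on at most $k$ coordinates, which is too few to fit them all.

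\medskip
\noindent{\it Reduction to invariant schemes.} Let $G$ be the group of maps $g(x)=(g_1(x^1),\dots,g_d(x^d))$, where each $g_j$ is an increasing bijection of $\R$. It acts on samples and preserves realizability. Removing the dependence on numerical values by Ramsey's theorem is a standard device; see \cite{MSM85} and, for thresholds, \cite{ALMM19}.

We use the product Ramsey theorem \cite[Section 5.1]{GRS90}, which reads as follows. Given $n_1,\dots,n_d$ and $N$, let $Y_1,\dots,Y_d$ be large enough finite sets, and color with two colors the tuples $(B_1,\dots,B_d)$ with $B_j\subset Y_j$ and $|B_j|=n_j$. Then there are subsets $Y_j'\subset Y_j$ of size $N$ such that all the tuples with $B_j\subset Y'_j$ for every $j$ have the same color.

\begin{lemma}\label{ramsey}
There is a stable scheme of size $k$ for $\A_{d,r}$ such that $h_{gS}(gx)=h_S(x)$ for all $g\in G$, all realizable $S$ and all $x\in\R^d$.
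\end{lemma}

\begin{proof}
Call the $G$-orbit of $(S,x)$ its \emph{type}. For each $n$, there are finitely many types with $|S|\le n$. A type prescribes the number $n_j$ of values taken by the $j$th coordinate on $x$ and the points of $S$. Any sets $B_j\subset\R$ with $|B_j|=n_j$ are the sets of values of exactly one $(S,x)$ of this type, and we color $(B_1,\dots,B_d)$ by $h_S(x)$.

Applying the product Ramsey theorem once for each type, we get a grid $\Gamma_n$ with $2n+1$ values per coordinate such that, for $S$ and $x$ in $\Gamma_n$ with $|S|\le n$, the value $h_S(x)$ is a function $\chi_n$ of the type. There are countably many types, so a subsequence of $(\chi_n)$ converges pointwise to some $\chi$. Let $h'_S(x)$ be the value of $\chi$ at the type of $(S,x)$. This rule is invariant under $G$.

Given $S$, take $n\ge|S|$ such that $\chi_n=\chi$ on all types with at most $|S|$ sample points. Take $g\in G$ sending the coordinates of the points of $S$ to values of even rank in $\Gamma_n$. For each $x$ there is an $x'\in\Gamma_n$ that compares with the points of $gS$, in every coordinate, as $x$ does with those of $S$. Then $h'_R(x)=h_{gR}(x')$ for all $R\subset S$. So (i) and (ii) hold for $h'$ with $\kappa'(S)=g^{-1}\kappa(gS)$.
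\end{proof}

From now on the scheme is as in Lemma \ref{ramsey}.

\medskip
\noindent{\it The samples.} There are finitely many homogeneous linear systems with at most $k$ equations, $k+1$ unknowns and coefficients in $\{0,1\}$. Choose an integer $H\geq 1$ such that each has a nonzero integer solution with entries in $[-H,H]$. Put $M=4H(k+1)$ and
\[
\Sigma=\Big\{v\in\Z^d\ ;\ v_j\le(d+1)M\text{ for all }j,\ \ \sum_j v_j=d^2M\Big\}.
\]
Every $v\in\Sigma$ has $v_j\ge d^2M-(d-1)(d+1)M=M$, so $\Sigma$ is finite. It contains $v^*=(dM,\dots,dM)$.

Write $[d]=\{1,\dots,d\}$. For $B\subset[d]$, let $x(v,B)$ be the point whose $j$th coordinate is $-v_j$ if $j\in B$ and $v_j$ otherwise. For $U\subset[d]$ with $|U|=r$, let
\[
S_U=\big\{(x(v,[d]),1)\ ;\ v\in\Sigma\big\}\ \cup\ \big\{(x(v,B),0)\ ;\ v\in\Sigma,\ |B|\le k,\ U\not\subset B\big\}.
\]
This sample is realized by $\bigcap_{j\in U}\{x^j\le0\}$. Write $h_U$ for $h_{S_U}$, and let $W_U$ be the set of coordinates on which the restriction of $h_U$ to the cube $\{-dM,dM\}^d$ depends.

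\begin{lemma}\label{junta}
For every $U$, we have $|W_U|\le k$.
\end{lemma}

\begin{proof}
Let $T=\kappa(S_U)$ and $h=h_U=h_T$. Suppose that $W_U$ contains a set $W$ of $k+1$ coordinates. For $j\in W$, let $E_j$ be the set of $t>0$ such that $h(x)\ne h(x')$ for some $x,x'$ that differ only in coordinate $j$, where they equal $t$ and $-t$. Then $dM\in E_j$. If $t<M$, some element of $G$ fixes every point of $T$ and sends $x$ to $x'$, so $t\notin E_j$. Hence
\[
\rho_j:=\inf E_j\in[M,dM].
\]

For $j\in W$, choose an open interval $(a_j,b_j)\subset(dM,(d+1)M)$ of length $4H$ that contains $|x^j|$ for no point $x$ of $T$. This is possible since $|T|\le k$ and $M=4H(k+1)$. Let $(\delta_j)_{j\in W}$ be a nonzero integer solution, with $|\delta_j|\le H$, of the system
\begin{equation}\label{system}
\sum_{j\in W\,:\ |x^j|\le a_j}\delta_j=0\qquad\text{for every point $x$ of $T$}.
\end{equation}
For $j\in W$, let $g_j$ be an odd increasing bijection of $\R$ with
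\[
g_j(t)=t+\delta_j\ \text{ on }[M-H,\,a_j+H],\qquad g_j(t)=t\ \text{ on }[b_j,\infty).
\]
It exists because $M-2H>0$ and $a_j+2H<b_j$. For $j\notin W$, let $g_j$ be the identity.

For $j\in W$ and $t\in[M,a_j]$, we have $g_j^{\pm1}(t)=t\pm\delta_j<(d+1)M$. By \eqref{system}, both $g$ and $g^{-1}$ therefore send each point $x(v,B)$ of $T$ to a point $x(v',B)$ with $v'\in\Sigma$. So $gT$ and $g^{-1}T$ are contained in $S_U$, and stability gives
\[
h_{T\cup gT}=h=h_{T\cup g^{-1}T}.
\]
Since $T\cup gT=g(T\cup g^{-1}T)$, invariance yields $h(gx)=h(x)$ for all $x$. As $g_j$ is odd, it follows that $g_j(E_j)=E_j$, and so $g_j(\rho_j)=\rho_j$. But $\rho_j\in[M,a_j]$, so $g_j(\rho_j)=\rho_j+\delta_j$. Thus all the $\delta_j$ vanish, a contradiction.
\end{proof}

\noindent{\it Counting.} Put $N=\binom dr$ and $b=\binom kr$. The points $x(v^*,W_U)$ and $x(v^*,[d])$ of the cube agree on $W_U$, so $h_U(x(v^*,W_U))=1$. By Lemma \ref{junta}, the point $x(v^*,W_U)$ belongs with label $0$ to every $S_{U'}$ such that $U'\not\subset W_U$. Hence $h_{U'}=h_U$ implies $U'\subset W_U$. So at most $b$ sets $U'$, including $U$ itself, have $h_{U'}=h_U$. The number of unordered couples of distinct sets with equal classifiers is thus at most $N(b-1)/2$.

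If $\kappa(S_U)\subset S_{U'}$ and $\kappa(S_{U'})\subset S_U$, then $h_U=h_{S_U\cap S_{U'}}=h_{U'}$ by stability. The first inclusion can only fail if $U'\subset B$ for one of the at most $k$ points $x(v,B)$ of label $0$ in $\kappa(S_U)$. For a given $U$, this happens for at most $kb$ sets $U'$. So at most $Nkb$ unordered couples have different classifiers. Altogether
\[
\frac{N(N-1)}2\le\frac{N(b-1)}2+Nkb,
\]
which is \eqref{count}.

For $r=1$, \eqref{count} reads $d\le2k^2+k<2(k+\frac14)^2$, whence $k\ge\sqrt{d/2}-\frac14$. For general $r$, take $k=SC(\A_{d,r})\le d$. Then \eqref{count} forces $k\ge r$, and
\[
\Big(\frac dk\Big)^r\le\binom dr\Big/\binom kr\le 3k .
\]
Thus $k\ge(d^r/3)^{1/(r+1)}\ge d^{r/(r+1)}/\sqrt3$. This completes the proof of Theorem \ref{main}.\qed

\end{document}
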